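# CRITICAL SPEEDS FOR AN ERGODIC THEOREM OF ATCHADÉ AND LIU

Claude

*Autonomous unpublished manuscript*

In their discussion of the equi-energy (EE) sampler, Atchadé and Liu [3] (AL below) proved an ergodic theorem for nonhomogeneous Markov chains whose kernels converge only setwise. It requires uniform ergodicity with common constants, and a total variation distance $O(n^{-\lambda})$ between consecutive kernels. AL conjectured an extension to $V$-geometrically ergodic kernels. We ask how large the distance between consecutive kernels, which we call the *speed*, may be.

This note has three parts. In the first, we find the exact critical speed for setwise convergent kernels obeying any given uniform ergodicity bound. For the bound $C\rho^k$, with $\rho$ fixed and $C\to\infty$, it has order $1/\log C$. In the second, we prove the conjectured extension under a common bound $C\rho^kV$ and construct a transient example that limits it. In the same regime, the critical speed is now asymptotic to $\pi(\log\rho/\log C)^2$, where $\pi=3.14\ldots$. In the third, we consider random uniformly ergodic kernels that converge almost surely for each point and each set separately. For these, AL's theorem holds when $\lambda>1$ and can fail when $\lambda=1$.

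**1. Uniformly ergodic kernels.** Let $(\mathcal X,\mathcal B)$ be a state space with $\mathcal B$ countably generated. For transition kernels $P$ and $Q$, put
$$d(P,Q)=\sup_{x\in\mathcal X}\sup_{A\in\mathcal B}|P(x,A)-Q(x,A)|,$$
which is half the distance used by AL. Let $P,P_0,P_1,\ldots$ be kernels with invariant distributions $\mu,\mu_0,\mu_1,\ldots$, and let $(X_n)$ be the Markov chain with $X_{n+1}\sim P_n(X_n,\cdot)$. We write $P_{n,N}=P_nP_{n+1}\cdots P_{n+N-1}$, and $\mathbf e_x$ for the point mass at $x$.

Given $\delta\in[0,1]$ and a nonnegative sequence $r(k)\to0$, our assumptions are:

(i) $P_n(x,A)\to P(x,A)$ for all $x\in\mathcal X$ and $A\in\mathcal B$.

(ii) $d(P^k,\mu)\le r(k)$ and $d(P_n^k,\mu_n)\le r(k)$ for all $n\ge0$ and $k\ge1$.

(iii) $\limsup_n d(P_n,P_{n-1})\le\delta$.

The desired conclusion is that, for every initial distribution and every bounded measurable $f$,
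$$\mathbb E[f(X_n)]\longrightarrow\mu(f)\quad\text{and}\quad\frac1n\sum_{j=1}^nf(X_j)\xrightarrow{a.s.}\mu(f).\tag{1.1}$$

Theorem 3.3 of AL gives (1.1) when $r(k)=C\rho^k$ and $d(P_n,P_{n-1})=O(n^{-\lambda})$ for some $\lambda>0$. Later work has removed the need for a polynomial rate. When the invariant distribution is fixed, a speed tending to zero gives convergence in law [12], and a speed tending to zero in the Cesàro sense gives the strong law [9]. Varying invariant distributions are treated in [6]. These papers also allow kernels that adapt to the chain, which we do not. Some restriction on the speed is needed, since alternating two uniformly ergodic kernels can destroy the law of large numbers ([9], Example 24).

A small constant speed can be handled by freezing the kernel, as in the theory of slowly varying linear systems [4]; see [14] for Markov chains. Put
$$\alpha=\log(1/\rho),\qquad m=(\log C)/\alpha .$$
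Freezing uses $d(P_{n,k},P_n^k)\le\delta k^2/2$, and the bound $C\rho^k$ is informative only for $k>m$. This method therefore stops at speeds of order $m^{-2}$.

The exact answer involves the products
$$s_\delta(k)=\prod_{i=1}^k\bigl(1-\delta\lfloor i/2\rfloor\bigr)_+ .$$

THEOREM 1.1. (a) *If $r(k)<s_\delta(k)$ for some $k\ge1$, then* (i)–(iii) *imply* (1.1).

(b) *If $r(k)\ge s_\delta(k)$ for all $k\ge1$, there are kernels on a countable space that satisfy* (i)–(iii) *and for which both limits in* (1.1) *fail.*

For $r(k)=C\rho^k$, let $\delta_U(C,\rho)$ be the supremum of those $\delta\in[0,1]$ for which (i)–(iii) always imply (1.1).

COROLLARY 1.1. *For fixed $\rho\in(0,1)$, as $C\to\infty$,*
$$\delta_U(C,\rho)\sim\frac{2(\alpha-1+\rho)}{\log C}.$$

Thus, for fixed $\rho$, the critical speed has order $m^{-1}$. The reason for the gain is that, under (i), we do not have to couple two copies of the chain. It is enough that one copy repeatedly overlaps the measures $\mu_n$, by however small an amount.

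We need two lemmas, which will be used again in Section 2. The first is essentially AL's argument. Call a sequence of measurable functions $(g_n)$ *null* if $0\le g_n\le1$ and $g_n\to0$ pointwise.

LEMMA 1.1. *Assume* (i). *Suppose that, for each $x$, the measures $P^k(x,\cdot)-\mu$ and $P_n^k(x,\cdot)-\mu_n$ tend to $0$ in total variation as $k\to\infty$, uniformly in $n$. Then $P_{n,l}f\to P^lf$ pointwise for every $l$ and every bounded measurable $f$. Moreover, for every null sequence $(g_n)$ and fixed $t_0,\ldots,t_p\ge0$,*
$$\mu_{n+t_0}(P_{n+t_1}\cdots P_{n+t_p}g_n)\to0 .$$

PROOF. We use the following fact ([13], Chapter 11; Lemma 3.1 of AL). If probability measures $\nu_n$ converge setwise to $\nu$ and uniformly bounded measurable functions $f_n$ converge pointwise to $f$, then $\nu_n(f_n)\to\nu(f)$.

By induction on $p$, it gives $P_{n+t_1}\cdots P_{n+t_p}f_n\to P^pf$ pointwise. In particular, $P_n^kf(x)\to P^kf(x)$ for each $k$. Letting $k\to\infty$ shows that $\mu_n\to\mu$ setwise. One more use of the fact gives the last assertion. □

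LEMMA 1.2. *Let $W\ge1$ be measurable, with $\sup_n\mathbb E[W(X_n)]<\infty$ and $\limsup_n n^{-1}\sum_{j<n}W(X_j)<\infty$ a.s. Suppose that for every measurable $0\le f\le1$ and every $\varepsilon>0$ there is an $L\ge1$ with*
$$|P_{n,L}f-\mu(f)|\le\varepsilon W\quad\text{for all large }n.\tag{1.2}$$
*Then the limits in* (1.1) *hold for this chain.*

PROOF. The first limit follows by evaluating (1.2) at $X_n$ and taking expectations. The variables $f(X_{j+L})-P_{j,L}f(X_j)$ are bounded martingale differences along each residue class of $j$ modulo $L$, so their averages tend to $0$ a.s. Together with (1.2), this gives the second limit. □

PROOF OF THEOREM 1.1. (a) If $\delta<1$, increase it slightly, keeping $\eta:=s_\delta(k)-r(k)>0$. By conditioning on $X_{n_0}$ for a large $n_0$ and shifting time, we may assume that $d(P_n,P_{n-1})\le\delta$ for all $n\ge1$.

Let $t=\lfloor k/2\rfloor$. For $0\le j<k$, let $Q_j(x,\cdot)$ be the minimum of the measures $P_{n+j}(x,\cdot)$ and $P_{n+t}(x,\cdot)$. It is measurable in $x$ because $\mathcal B$ is countably generated, and its mass is at least $(1-\delta|j-t|)_+$. Hence $Q=Q_0\cdots Q_{k-1}$ satisfies
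$$Q\le P_{n,k},\qquad Q\le P_{n+t}^k,\qquad Q(x,\mathcal X)\ge s_\delta(k).$$
For $0\le g\le1$ we obtain
$$P_{n,k}g\le1-s_\delta(k)+P_{n+t}^kg\le1-\eta+\mu_{n+t}(g).$$
By scaling, $P_{n,k}g\le(1-\eta)\sup g+\mu_{n+t}(g)$ for every bounded $g\ge0$.

Apply this inequality $q$ times, starting from a null sequence $(g_n)$. Each of the $q$ integrals that appear tends to $0$ by Lemma 1.1, so
$$\limsup_n\,\sup_xP_{n,qk}g_n(x)\le(1-\eta)^q .$$
For $0\le f\le1$, the sequence $g_n=|P_{n+qk,l}f-P^lf|$ is null, and
$$|P_{n,qk+l}f-\mu(f)|\le P_{n,qk}g_n+r(l).$$
Taking $q$ and $l$ large gives (1.2) with $W=1$.

(b) Here $\delta>0$, since $r(k)\to0$. Take $\mathcal X=\{o\}\cup\{0,1,2,\ldots\}$ with $o$ absorbing, and set
$$P_n(j,j+1)=(1-\delta|j-n|)_+,\qquad P_n(j,o)=1-P_n(j,j+1).$$
Then (i) and (iii) hold, with $P(x,\cdot)=\mu=\mu_n=\mathbf e_o$.

Among $k$ distinct integers, the $i$th closest to $n$ is at distance at least $\lfloor i/2\rfloor$ from $n$. So $k$ steps of $P_n$ avoid $o$ with probability at most $s_\delta(k)$, which gives (ii). But the chain started at $0$ has $X_n=n$ for all $n$. Both limits fail for $f=\mathbf 1_{\{o\}}$. □

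PROOF OF COROLLARY 1.1. Let $\varphi(u)=\alpha+\log(1-u)$ for $0\le u\le1-\rho$, and $\varphi(u)=0$ for larger $u$. The condition in Theorem 1.1(a) reads
$$\log C<\max_{k\ge1}\log\bigl(\rho^{-k}s_\delta(k)\bigr)=\varphi(0)+2\sum_{i\ge1}\varphi(i\delta).$$
Since $\varphi$ is nonincreasing, the right-hand side is within $\alpha$ of $(2/\delta)\int_0^\infty\varphi=2(\alpha-1+\rho)/\delta$. □

**2. $V$-geometrically ergodic kernels.** We now turn to AL's conjecture. Write $\|\nu\|_V=\sup_{|f|\le V}|\nu(f)|$. For $C\ge1$ and $\rho\in(0,1)$, replace (ii) by:

(ii′) There is a measurable $V:\mathcal X\to[1,\infty)$ such that, for all $x$ and all $n,k\ge0$,
$$\|P^k(x,\cdot)-\mu\|_V\le C\rho^kV(x),\qquad\|P_n^k(x,\cdot)-\mu_n\|_V\le C\rho^kV(x).$$

Under one-step drift and minorization conditions, ergodic theorems for varying kernels are available in [5, 6, 11]. Condition (ii′) supplies no common one-step drift, because $V$ may increase by a factor of order $C$ before it decays. Also, (iii) controls only the unweighted distance between kernels.

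The relevant quantity is now the sum of the products of Section 1,
$$\ell=\ell(\delta)=\sum_{k\ge1}s_\delta(k),\qquad0<\delta\le1 .$$
It is finite, continuous in $\delta$, and at least $1$.

THEOREM 2.1. *Let $0<\delta\le1$.*

(a) *Conditions* (i), (ii′) *and* (iii) *imply* (1.1) *if*
$$\alpha\ell>\log C+2\log\ell+1\qquad\text{or}\qquad5\delta\le\bigl(\alpha/\log(4C)\bigr)^2 .\tag{2.1}$$

(b) *If $\alpha\ell<\log(C/2)$, there are kernels on a countable space that satisfy* (i), (ii′) *and* (iii) *and for which both limits in* (1.1) *fail.*

In particular, (i) and (ii′) imply (1.1) whenever $d(P_n,P_{n-1})\to0$, which is the conjectured extension. Let $\delta_V(C,\rho)$ be the supremum of those $\delta\in[0,1]$ for which (i), (ii′) and (iii) always imply (1.1).

COROLLARY 2.1. *For all $C>2$ and $\rho\in(0,1)$,*
$$\min\Bigl\{1,\frac15\Bigl(\frac{\alpha}{\log(4C)}\Bigr)^2\Bigr\}\le\delta_V(C,\rho)\le6\Bigl(\frac{\alpha}{\log(C/2)}\Bigr)^2 .$$
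*For fixed $\rho$, as $C\to\infty$,*
$$\delta_V(C,\rho)\sim\pi\Bigl(\frac{\alpha}{\log C}\Bigr)^2=\frac{\pi}{m^2}.$$

The idea is to cut each trajectory into random pieces, each of which could have been produced by a single kernel. Each piece costs a factor $C$ and each step gains a factor $\rho$. The chain should therefore be stable when the average length of a piece exceeds $m$. This is the average dwell-time criterion of Hespanha and Morse [7] for switched systems. What we show is that a chain of speed $\delta$ always admits pieces of average length $\ell(\delta)$, asymptotically, and that an example can collect a factor $C/2$ at this frequency.

Both halves rest on a packing problem for random intervals. A continuous relative of it, in which $\sqrt\pi$ also appears, was solved in [8]. All intervals below are intervals of integers.

LEMMA 2.1. *Let $(Y_j)$ be i.i.d. nonnegative integers with*
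$$\Pr(Y_j<y)=\min(1,y\delta),\qquad y=0,1,\ldots.\tag{2.2}$$
*Let $M_N$ be the largest number of pairwise disjoint intervals $[j-Y_j,j+Y_j]$ contained in $[1,N]$. Then $M_N/N\to1/\ell$ a.s. For each $\theta>1/\ell$ there is a $c>0$ such that $\Pr(M_N+2>\theta N)\le e^{-cN}$ for all large $N$.*

PROOF. Let $T_0=0$, and let $T_{i+1}$ be the least $T$ such that $(T_i,T]$ contains one of the intervals. By induction, the $i$th member of any disjoint family in $[1,\infty)$ ends at or after $T_i$. So $M_N=\max\{i:T_i\le N\}$.

Each $T_i$ is a stopping time for $(Y_j)$, and $T_{i+1}-T_i$ is a fixed function of $(Y_{T_i+j})_{j\ge1}$. The increments are therefore i.i.d., and
$$\Pr(T_1>k)=\prod_{j=1}^k\bigl(1-\delta\min(j,k+1-j)\bigr)_+=s_\delta(k+1).$$
They are bounded and have mean $\ell$. The strong law and Hoeffding's inequality finish the proof. □

PROOF OF THEOREM 2.1(b). Put $\Gamma=\log(C/2)>0$. The states are an absorbing point $o$, with $V(o)=1$, and the triples $(j,R,v)$, with $V(j,R,v)=e^v$. Here $j,R\ge0$ are integers and $v\ge0$ belongs to $\Gamma\mathbb Z+\alpha\mathbb Z$.

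From $(j,R,v)$, the kernel $P_t$ draws $Y$ with law (2.2) and computes
$$(R',v')=\begin{cases}(j+Y,\ v-\alpha+\Gamma),&\text{if }j-Y>R\text{ (a gain)},\\ (\min(R,j+Y),\ v-\alpha),&\text{otherwise.}\end{cases}\tag{2.3}$$
It moves to $(j+1,R',v')$ if $t\in[j-Y,j+Y]$ and $v'\ge0$. Otherwise it moves to $o$.

From a given state, $P_t$ and $P_{t-1}$ act differently for at most one value of $Y$, so (iii) holds. Since $Y\le1/\delta$, each state is sent to $o$ once $t$ is large. So (i) holds, with $P(x,\cdot)=\mu=\mu_t=\mathbf e_o$.

To check (ii′), run the homogeneous chain with kernel $P_t$ from $x$. Until absorption, every interval drawn contains $t$. After a gain we therefore have $R\ge t$ at all later steps, while $j-Y\le t$. A second gain is impossible. So after $k$ steps the chain is either at $o$ or at a state where $V\le e^\Gamma\rho^kV(x)$. This gives
$$\|P_t^k(x,\cdot)-\mathbf e_o\|_V\le2e^\Gamma\rho^kV(x)=C\rho^kV(x).$$
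The same bound is immediate for $P$.

Now start the nonhomogeneous chain at $(0,0,v_0)$. At every step $t=j$, so it is absorbed only if $v$ becomes negative. Consider the recursion (2.3) without absorption, and cut time just before each gain. If $i<j$ lie in the same stretch, then just before step $j$ we have $j-Y_j\le R\le i+Y_i$. The intervals of one stretch thus meet pairwise, and steps $0,\ldots,N$ contain at least $M_N-1$ gains. By Lemma 2.1 and the hypothesis $\Gamma/\ell>\alpha$,
$$v_{N+1}-v_0\ge\Gamma(M_N-1)-\alpha(N+1)\xrightarrow{a.s.}\infty .$$
The increments do not depend on $v_0$. For large $v_0$, the chain therefore avoids $o$ forever with probability at least $1/2$. Both limits fail for $f=\mathbf 1_{\{o\}}$. □

PROOF OF THEOREM 2.1(a). We use the second condition in (2.1) only through its consequence $2.2\sqrt\delta\log(4C)<\alpha$. This inequality and the first condition both survive a small increase of $\delta$. As before, we may then assume that $X_0$ is deterministic and that $d(P_n,P_{n-1})\le\delta$ for all $n\ge1$. Put $P_t=P_0$ for $t<0$.

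Let $\psi_{j,t}(x,\cdot)$ be the density, with respect to $P_j(x,\cdot)$, of the minimum of $P_j(x,\cdot)$ and $P_t(x,\cdot)$. Since $\mathcal B$ is countably generated, we can take it jointly measurable, with $\psi_{j,j}=1$. Let $(U_j)$ be i.i.d. uniform on $(0,1)$ and independent of the chain, and let
$$\mathcal F_j=\sigma(X_0,\ldots,X_j,U_0,\ldots,U_{j-1}).$$
Say that step $j$ *fits* $t$ if $U_j\le\psi_{j,t}(X_j,X_{j+1})$. Then
$$\Pr(X_{j+1}\in A,\text{ step $j$ fits }t\mid\mathcal F_j)\le P_t(X_j,A).\tag{2.4}$$

Let $[j-A_j,j+B_j]$ be the largest interval around $j$, possibly infinite, such that step $j$ fits all its points. If $p_t$ is the density of $P_t(X_j,\cdot)$ with respect to a common dominating measure, then
$$\Pr(B_j\ge y\mid\mathcal F_j)=\int\min_{j\le t\le j+y}p_t\ \ge\ 1-\sum_{t=j+1}^{j+y}\int(p_{t-1}-p_t)_+ .$$
The same argument applies on the left. So, for integers $y\ge0$,
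$$\Pr(A_j<y\mid\mathcal F_j)\le y\delta,\qquad\Pr(B_j<y\mid\mathcal F_j)\le y\delta .\tag{2.5}$$

A *scheme* $\sigma$ of length $N$ is a partition of $[0,N-1]$ into $q(\sigma)$ intervals, called *runs*, with one marked point in each run. The trajectory *fits* $\sigma$ if each step $j<N$ fits the mark of its run. The rest of the proof uses three lemmas.

LEMMA 2.2. *Let $\theta>1/\ell$. There is a $c>0$ such that, for all large $N$, the trajectory fits a scheme of length $N$ with at most $\theta N$ runs with probability at least $1-e^{-cN}$. Both $c$ and the lower bound on $N$ depend only on $\delta$ and $\theta$.*

PROOF. We form runs greedily. Step $0$ opens the first run. For $j\ge1$, let $R_j$ be the minimum of $i+B_i$ over the steps $i<j$ of the run containing $j-1$. Step $j$ opens a new run if and only if $j-A_j>R_j$. Note that $R_j$ is $\mathcal F_j$-measurable.

Any two steps $i,j$ of one run satisfy $j-A_j\le i+B_i$. Mark each run by the smaller of its last index and its least right endpoint $i+B_i$. This mark lies in the run, and all steps of the run fit it. It remains to bound the number $q$ of runs in $[0,N-1]$.

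The joint law of $(A_j,B_j)$ is unknown, so we first pass to symmetric intervals. For $j\ge1$, define
$$Z_j=\begin{cases}B_j,&\text{if }R_j\ge j,\\ \min(B_j,\ j-R_j-1),&\text{if $R_j<j$ and $j$ opens a run},\\ \infty,&\text{otherwise.}\end{cases}$$
If $R_j\ge j$ or $y<j-R_j$, then $Z_j<y$ implies $B_j<y$. If $1\le j-R_j\le y$, then $Z_j<y$ implies $A_j<j-R_j\le y$. Which case occurs is determined by $\mathcal F_j$, so (2.5) gives
$$\Pr(Z_j<y\mid\mathcal F_j)\le y\delta .\tag{2.6}$$

Let $[u,u')$ be a run other than the first or the last. Then $0\le R_u<u\le R_{u'}<u'$. We claim that $(R_u,R_{u'}]$ contains an interval $[j-Z_j,j+Z_j]$.

By definition, $u-Z_u>R_u$. If $u+Z_u\le R_{u'}$, take $j=u$. Otherwise $R_{u'}<u+Z_u\le u+B_u$, so $R_{u'}=j+B_j$ for some $j$ with $u<j<u'$. For this $j$ we have $R_j\ge R_{u'}\ge j$, and hence $Z_j=B_j$. From $j+Z_j<u+Z_u$ and $j>u$ we get $j-Z_j>u-Z_u>R_u$. This proves the claim.

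The intervals $(R_u,R_{u'}]$ of different runs are disjoint. So $[1,N]$ contains at least $q-2$ disjoint intervals $[j-Z_j,j+Z_j]$.

Finally, take further independent uniform variables $\xi_j$, and let $U_j'$ be the value at $z=Z_j$ of
$$\Pr(Z_j<z\mid\mathcal F_j)+\xi_j\Pr(Z_j=z\mid\mathcal F_j).$$
Given $\mathcal F_j$ and the earlier $\xi_i$, the variable $U_j'$ is uniform. So the $U_j'$ are i.i.d., and the variables $Y_j=\lfloor U_j'/\delta\rfloor$ are i.i.d. with law (2.2). By (2.6), $U_j'<(Z_j+1)\delta$ a.s., which means that $Y_j\le Z_j$. Hence $q\le M_N+2$, and Lemma 2.1 applies. □

LEMMA 2.3. *There are $c>0$ and, for arbitrarily large $N$, sets $\Sigma_N$ of schemes of length $N$, all depending only on $(C,\rho,\delta)$, such that*
$$\sum_{\sigma\in\Sigma_N}C^{q(\sigma)}\rho^N\le e^{-cN}$$
*and the trajectory fits a member of $\Sigma_N$ with probability at least $1-e^{-cN}$.*

PROOF. Under the first condition in (2.1), let $\Sigma_N$ consist of all schemes with at most $\theta N$ runs. The number of schemes with $q$ runs is the coefficient of $z^N$ in $(z/(1-z)^2)^q$. At $z=e^{-1/\ell}$,
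$$z/(1-z)^2=\bigl(2\sinh(1/(2\ell))\bigr)^{-2}\le\ell^2,$$
so this number is at most $e^{N/\ell}\ell^{2q}$. The sum in the lemma is thus at most $Ne^{N/\ell}(C\ell^2)^{\theta N}\rho^N$. It decays exponentially if $\theta>1/\ell$ is close enough to $1/\ell$, and Lemma 2.2 gives the probability bound.

Under the second condition we use schemes that are less efficient but fewer. Choose a power of two $H\ge1$ with $1/\sqrt2\le H\sqrt\delta\le\sqrt2$, and let $N$ be a multiple of $H$. Call a dyadic interval *bad* if one of its steps does not fit its left endpoint. Starting from the blocks of length $H$, halve bad intervals until none is left, and mark each resulting run at its left endpoint. The trajectory fits this scheme.

By (2.5), an interval of length $u$ is bad with conditional probability at most $\delta u^2/2$. Given the past, the expected number of runs in a block is therefore at most
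$$1+\sum_{u=2,4,\ldots,H}\frac Hu\cdot\frac{\delta u^2}2\le1+\delta H^2\le\frac3{\sqrt2}\sqrt\delta\,H .$$
Put $\theta=2.2\sqrt\delta$, and note that $3/\sqrt2<2.2$. By Azuma's inequality, there are at most $\theta N$ runs except with exponentially small probability.

Let $\Sigma_N$ consist of the schemes obtainable by such halvings that have at most $\theta N$ runs. One with $q$ runs is a forest of $N/H$ binary trees with $2q-N/H$ nodes, and is determined by one bit per node. So there are at most $4^q$ of them. The sum is at most $N(4C)^{\theta N}\rho^N$, which decays exponentially. □

Call the values of $N$ in Lemma 2.3 *admissible*. The lemma applies equally to the chain started from $x$ at time $n$. Let $\Omega_N$ be the event that its next $N$ steps fit a member of $\Sigma_N$.

If $0\le g\le\beta V+\gamma$ with constants $\beta,\gamma\ge0$, then (ii′) applied to $(g-\gamma)_+$ gives
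$$P_t^kg\le C\rho^k\beta V+\gamma+\mu_t(g).$$
Take $0\le g\le V$ and a scheme with run lengths $k_i$ and marks $t_i$. Applying this inequality from right to left, we find
$$P_{n+t_1}^{k_1}\cdots P_{n+t_q}^{k_q}g\le C^q\rho^NV+\sum_{i=1}^q\mu_{n+t_i}\bigl(P_{n+t_{i+1}}^{k_{i+1}}\cdots P_{n+t_q}^{k_q}g\bigr).$$
By (2.4), the left-hand side bounds the expectation of $g(X_{n+N})$ on the event that the trajectory fits the scheme. Summing over $\Sigma_N$ gives
$$\mathbb E[g(X_{n+N})\mathbf 1_{\Omega_N}\mid X_n=x]\le e^{-cN}V(x)+\nu_{n,N}(g),\qquad0\le g\le V,\tag{2.7}$$
where $\nu_{n,N}(g)$ collects the finitely many integrals above and does not depend on $x$.

By Lemma 1.1, $\nu_{n,N}(g_n)\to0$ for fixed $N$ and every null sequence $(g_n)$. Also, (ii′) with $k=0$ and $k=1$ gives $\mu_t(V)\le(C+1)\inf V$ and $P_tV\le(2C+1)V$. So $\sup_n\nu_{n,N}(V)<\infty$.

LEMMA 2.4. *There are $a\in(0,1/4]$ and $K<\infty$ such that $W=V^a$ satisfies $P_{n,N}W\le KW$ for all $n,N\ge0$, and $\limsup_n n^{-1}\sum_{j<n}W(X_j)<\infty$ a.s.*

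PROOF. Choose $a\in(0,1/4]$ with $(2C+1)^{2a}\le e^{c/4}$. Let $p\in\{1,2\}$ and let $N$ be admissible. We use Jensen's inequality and (2.7) on $\Omega_N$, and Hölder's inequality on its complement:
$$\begin{aligned}P_{n,N}W^p&\le\bigl(e^{-cN}V+\nu_{n,N}(V)\bigr)^{pa}+e^{-cN(1-pa)}\bigl((2C+1)^NV\bigr)^{pa}\\&\le\bigl(e^{-acN}+e^{-cN/4}\bigr)W^p+\nu_{n,N}(V)^{pa}.\end{aligned}$$
So there are $N_0$ and $b$ with $P_{n,N_0}W^p\le\frac12W^p+b$ for all $n$ and $p=1,2$. Since also $P_tW^p\le(2C+1)W^p$, iteration gives a constant $K$ with $P_{n,N}W^p\le KW^p$ for all $n$ and $N$.

By the case $p=2$, the variables $W(X_{j+N_0})-P_{j,N_0}W(X_j)$ are bounded in $L^2$. They are martingale differences along each residue class modulo $N_0$, so their averages tend to $0$ a.s. Thus $S_n=\sum_{j<n}W(X_j)$ satisfies
$$S_n\le S_{n+N_0}\le S_{N_0}+\tfrac12S_n+nb+o(n),$$
and $\limsup S_n/n\le2b$ a.s. □

It remains to verify (1.2). Let $0\le f\le1$, let $N$ be admissible, and consider the null sequence $g_n=|P_{n+N,l}f-P^lf|$. By (2.7) and the inequality $\min(1,u)\le u^a$,
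$$P_{n,N}g_n\le\min(1,2e^{-cN}V)+\nu_{n,N}(g_n)\le(2e^{-cN})^aW+\nu_{n,N}(g_n).$$
Similarly, (ii′) gives $|P^lf-\mu(f)|\le(C\rho^l)^aW$. Therefore
$$|P_{n,N+l}f-\mu(f)|\le\bigl[(2e^{-cN})^a+K(C\rho^l)^a+\nu_{n,N}(g_n)\bigr]W .$$
Choose $N$ and $l$ large, and then let $n\to\infty$. This proves (1.2), and Lemmas 1.2 and 2.4 give (1.1). □

PROOF OF COROLLARY 2.1. Since $\sum_{i\le k}\lfloor i/2\rfloor\ge(k^2-1)/4$, we have $s_\delta(k)\le e^{1/4}e^{-\delta k^2/4}$. Hence $\ell^2\le\pi\sqrt e/\delta<6/\delta$. The upper bound now follows from Theorem 2.1(b), and the lower bound from the second condition in (2.1).

As $\delta\to0$, we have $s_\delta(\lceil u/\sqrt\delta\rceil)\to e^{-u^2/4}$ for each $u>0$. By dominated convergence,
$$\sqrt\delta\,\ell(\delta)\to\int_0^\infty e^{-u^2/4}\,du=\sqrt\pi .$$
Fix $\rho$ and take $\delta=\kappa/m^2$. As $C\to\infty$, we get $\alpha\ell\sim\sqrt{\pi/\kappa}\,\log C$ and $\log\ell=O(\log\log C)$. For large $C$, Theorem 2.1(a) applies if $\kappa<\pi$, and Theorem 2.1(b) applies if $\kappa>\pi$. □

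**3. Random kernels.** In the EE sampler, the kernels are built from the empirical distribution of a hotter chain, and they change at a speed of order $1/n$. The strong law for the hotter chain gives (i) only outside a null set that may depend on $x$ and $A$. AL work with the expected kernels, which describe a different process, as was pointed out in [2]. Fort, Moulines and Priouret [6] handle the null sets through an equicontinuity assumption. Our last result shows that, at this speed, some such additional assumption is necessary.

THEOREM 3.1. *Let $P$ be a deterministic kernel with invariant distribution $\mu$. Let $(P_n)$ be jointly measurable random kernels, given which $(X_n)$ is a Markov chain with these kernels. Suppose that $P_n(x,A)\to P(x,A)$ a.s. for each $x$ and $A$. Suppose also that, almost surely,* (ii) *holds with a deterministic $r(k)\to0$ and $d(P_n,P_{n-1})=O(n^{-\lambda})$.*

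(a) *If $\lambda>1$, then* (1.1) *holds.*

(b) *If $\lambda=1$, both limits in* (1.1) *can fail, even when $P_n(x,\cdot)\ge\mu/2$ and $\mathbb E[P_n]=P$ for all $n$ and $x$.*

The example uses the same-orbit device of Aaronson et al. [1], who introduced it for $U$-statistics. Its acceptance rule differs from that of the EE sampler, so it is not a counterexample to the convergence of that sampler.

PROOF. (a) Almost surely, $P_n$ converges in the distance $d$ to a random kernel $P_\infty$. Any two rows of $P_\infty^k$ are then within $2r(k)$ of each other. Since $\mathcal B$ is countably generated, $P_\infty(x,\cdot)=P(x,\cdot)$ a.s. for each $x$. By Fubini's theorem, $\mu P_\infty=\mu$ a.s., and so $d(P_\infty^k,\mu)\le2r(k)$. Now apply Theorem 1.1(a) conditionally on the kernels, with limit $P_\infty$, bound $2r$ and $\delta=0$.

(b) Let $\mu$ be Lebesgue measure on $[0,1)$, with addition modulo $1$, and let $P(x,\cdot)=\mu$. Let $U\sim\mu$ and $\zeta_k=U+k\sqrt2$. From $x$, the kernel $P_n$ draws from $\mu$ with probability $1/2$. Otherwise it proposes a point $y$ chosen uniformly from $\zeta_0,\ldots,\zeta_n$. It moves to $y$ unless $y\ge1/2$ and $y-x\in\sqrt2\,\mathbb Z$, in which case it stays at $x$.

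We have $P_n(x,\cdot)\ge\mu/2$, so (ii) holds with $r(k)=2^{-k}$. Also $d(P_n,P_{n-1})\le1/(n+1)$. A fixed $x$ almost surely lies outside the orbit $O=U+\sqrt2\,\mathbb Z$, and then every proposal from $x$ is accepted. Hence $\mathbb E[P_n(x,A)]=\mu(A)$, and Birkhoff's theorem gives $P_n(x,A)\to\mu(A)$ a.s.

Now condition on $U$. Since $\mu(O)=0$, we have $\Pr(X_n\in O\mid U)=1/2$ for $n\ge1$. Let $p_n=\Pr(X_n\in O\cap[1/2,1)\mid U)$, and let $\beta_n$ be the fraction of $\zeta_0,\ldots,\zeta_n$ in $[1/2,1)$. For $n\ge1$,
$$p_{n+1}=\tfrac12\beta_n\bigl(\tfrac12+p_n\bigr).$$
As $\beta_n\to1/2$, we get $p_n\to1/6$. Therefore
$$\Pr(X_n\ge1/2)\to\tfrac14+\tfrac16=\tfrac5{12}\ne\tfrac12 .$$
The first limit in (1.1) fails. The second fails too, since by dominated convergence it would force the Cesàro limit of these probabilities to be $1/2$. □
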